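\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\kh}{\mathsf{Kh}}
\newcommand{\LKh}{\mathfrak{L}(\kh)}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\leads}[1]{\xrightarrow{#1}}

\title{A Short Proof that Satisfiability for Knowing How\\ over Linear Plans is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

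\begin{abstract}
Areces, Barcel\'o, Cassano, Castro, Demri and Fervari recently showed that
satisfiability is $\NP$-complete for the logic of \emph{knowing how} over linear
plans, with an infinite supply of action symbols. We give a short, direct proof.
The certificate is a truth table for the subformulas of the input together with
a preorder on them, and no normal form or translation into another logic is
needed. The proof also lowers the bound on the number of states of a model from
cubic to quadratic in the number of subformulas. We show that this is optimal up
to a constant factor.
\end{abstract}

\section{Introduction}

Logics of \emph{knowing how} describe the goals that an agent is able to bring
about. In the logic $\LKh$ of \citet{Wang15,Wang18}, a formula
$\kh(\alpha,\beta)$ holds in a labelled transition system when a single sequence
of actions, started at any $\alpha$-state, cannot get stuck and can only end at
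$\beta$-states.

Model checking for $\LKh$ is $\mathsf{PSpace}$-complete \citep{DF23}, so a bound
on the size of models does not by itself place satisfiability in $\NP$.
\citet{ACCFS23} proved a $\Sigma^{\mathsf P}_2$ upper bound, and \citet{ABCCDF26}
then proved $\NP$-completeness. The latter proof treats positive, negative and
mixed conjunctions of unnested $\kh$-formulas in turn, and arrives at an
equisatisfiable S5 formula of exponential size. Its algorithm guesses a
conjunction that removes the nesting from the input, then a disjunct of a normal
form of the S5 formula, and then an S5 model with cubically many states.

\paragraph{Contributions.}
We prove the same theorem without any of these stages. The idea is to record
whether $\kh(\alpha,\beta)$ holds for \emph{every} pair of subformulas
$\alpha,\beta$ of the input, even when $\kh(\alpha,\beta)$ does not occur in it.
Three elementary conditions characterize the relations that arise in this way.
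They refer only to emptiness and inclusion of truth sets, so they are easy to
check, and one state per pair of subformulas is enough to preserve them. Nesting
and negation need no separate treatment. It follows that a satisfiable formula
with $n$ subformulas has a model with at most $n^2$ states, and we give a
matching $\Omega(n^2)$ lower bound. The only outside result we use is the
$\NP$-hardness of propositional satisfiability \citep{Cook71}.

The ingredients come from earlier work. Two of the three conditions correspond
to the axioms COMPKh and EMP of \citet{Wang15}, and the third to the axiom KhE
of \citet{AFSV21}. Interpreting an action as a product of two truth sets, and
analysing plans over such actions by induction, goes back to the canonical model
of \citet{Wang15}; it is also done in \citet[Lemma~4]{ABCCDF26}. Keeping one
state for each existential requirement is the method of \citet{Ladner77} for S5,
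and \citet{AFSV21} use a selection argument for a weaker, uncertainty-based
logic of knowing how. Our contribution is to combine these ideas into a
certificate that can be shrunk and verified without looking at any transitions.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:np} proves the
complexity result and then the bounds on model size. Section~\ref{sec:final}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The logic $\LKh$}

\paragraph{Syntax.}
Fix countably infinite sets $\Prop$ of propositional symbols and $\Act$ of
action symbols.\footnote{\citet{ABCCDF26} say ``countable''. Their model
construction, like ours, uses arbitrarily many distinct actions.}

\begin{definition}
The \emph{formulas} of $\LKh$ are given by
\[
\alpha,\beta ::= p \mid \neg\alpha \mid \alpha\lor\beta \mid \kh(\alpha,\beta)
\qquad (p\in\Prop).
\]
The symbols $\top,\bot,\land,\to$ are the usual abbreviations.
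\end{definition}

\paragraph{Semantics.}
We use the semantics of \citet{Wang15}.

\begin{definition}
A \emph{model} is a labelled transition system
$\M=\langle S,(R_a)_{a\in\Act},V\rangle$, where $S\neq\emptyset$,
$R_a\subseteq S\times S$ and $V:\Prop\to 2^S$. A \emph{plan} is a word
$\pi\in\Act^*$, and $\varepsilon$ is the empty plan. For $X\subseteq S$, let
$R_\pi(X)$ be the set of endpoints of the paths labelled $\pi$ that start in
$X$; thus $R_\varepsilon(X)=X$. A plan $a_1\dots a_m$ is \emph{strongly
executable} at $s$ if, for each $0\le i<m$, every state in
$R_{a_1\dots a_i}(\{s\})$ has an $a_{i+1}$-successor. We write $\SE(\pi)$ for
the set of states at which $\pi$ is strongly executable.
\end{definition}

For $X,Y\subseteq S$, write $X\leads{\pi}Y$ if $X\subseteq\SE(\pi)$ and
$R_\pi(X)\subseteq Y$. Directly from the definitions, $X\leads{\varepsilon}Y$
iff $X\subseteq Y$, and
\begin{equation}\label{eq:split}
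X\leads{\pi\pi'}Y
\quad\text{iff}\quad
X\subseteq\SE(\pi)\ \text{ and }\ R_\pi(X)\leads{\pi'}Y .
\end{equation}

\begin{definition}
The \emph{truth sets} in $\M$ are $\ts{p}=V(p)$,
$\ts{\neg\alpha}=S\setminus\ts{\alpha}$,
$\ts{\alpha\lor\beta}=\ts{\alpha}\cup\ts{\beta}$, and
\[
\ts{\kh(\alpha,\beta)}=
\begin{cases}
S & \text{if } \ts{\alpha}\leads{\pi}\ts{\beta}\text{ for some plan }\pi,\\
\emptyset & \text{otherwise.}
\end{cases}
\]
Such a plan is called a \emph{witness} for $\kh(\alpha,\beta)$.
\end{definition}

\subsection{The satisfiability problem}

We call $\M$ a \emph{model of} $\varphi$ if $\ts{\varphi}\ne\emptyset$ in $\M$,
and we call $\varphi$ \emph{satisfiable} if it has a model, finite or not. The
problem $\SAT(\LKh)$ is to decide whether a given formula is satisfiable.

\section{The Satisfiability Problem of $\LKh$ is in NP}\label{sec:np}

Let $\varphi$ be an arbitrary formula, let $\Sigma$ be the set of its
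subformulas (including $\varphi$), and let $n=|\Sigma|$. In the next definition,
$X_\alpha$ stands for the truth set of $\alpha$, and $\alpha\preceq\beta$ for
``some plan leads from $\alpha$ to $\beta$''.

\begin{definition}\label{def:cert}
A \emph{certificate} for $\varphi$ consists of a set $W$, subsets
$X_\alpha\subseteq W$ for $\alpha\in\Sigma$ with $X_\varphi\neq\emptyset$, and a
binary relation $\preceq$ on $\Sigma$, such that:
\begin{enumerate}
\item[(C0)] for all formulas $\neg\alpha$, $\alpha\lor\beta$ and
$\kh(\alpha,\beta)$ in $\Sigma$, respectively,
\[
X_{\neg\alpha}=W\setminus X_\alpha,\qquad
X_{\alpha\lor\beta}=X_\alpha\cup X_\beta,\qquad
X_{\kh(\alpha,\beta)}=
\begin{cases}W&\text{if }\alpha\preceq\beta,\\ \emptyset&\text{otherwise;}\end{cases}
\]
\item[(C1)] $\preceq$ is transitive;
\item[(C2)] for all $\alpha,\beta\in\Sigma$, if $X_\alpha\subseteq X_\beta$ then
$\alpha\preceq\beta$;
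\item[(C3)] for all $\alpha,\beta\in\Sigma$, if $\alpha\preceq\beta$ and
$X_\alpha\ne\emptyset$ then $X_\beta\neq\emptyset$.
\end{enumerate}
\end{definition}

We show that (a) every model yields a small certificate, and (b) every
certificate yields a model. The algorithm then guesses a small certificate.

\subsection{From models to small certificates}

\begin{lemma}\label{lem:small}
If $\varphi$ is satisfiable, then it has a certificate with $|W|\le n^2$.
\end{lemma}

\begin{proof}
Take a model of $\varphi$ with set of states $S$. For $\alpha,\beta\in\Sigma$,
put $\alpha\preceq\beta$ iff $\ts{\alpha}\leads{\pi}\ts{\beta}$ for some $\pi$.
Then $S$, the truth sets and $\preceq$ form a certificate. Indeed, (C0) is the
definition of truth. Condition (C1) holds because witnesses can be concatenated,
by~\eqref{eq:split}. The empty plan gives (C2). Condition (C3) holds because a
plan that is strongly executable at a state labels at least one path from that
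state.

Now form $W$ by choosing one state from each non-empty set among
\[
\ts{\alpha}\quad(\alpha\in\Sigma)
\qquad\text{and}\qquad
\ts{\alpha}\setminus\ts{\beta}\quad(\alpha,\beta\in\Sigma,\ \alpha\ne\beta).
\]
Then $|W|\le n+n(n-1)=n^2$. Put $X_\alpha=\ts{\alpha}\cap W$ and keep $\preceq$
unchanged. Intersecting with $W$ preserves the equations in (C0). By the choice
of $W$, we have $X_\alpha\neq\emptyset$ iff $\ts{\alpha}\neq\emptyset$, and
$X_\alpha\subseteq X_\beta$ iff $\ts{\alpha}\subseteq\ts{\beta}$. Hence
$X_\varphi\ne\emptyset$, and (C1)--(C3) still hold.
\end{proof}

\subsection{From certificates to models}

\begin{lemma}\label{lem:model}
If $\varphi$ has a certificate on a set $W$, then it has a model whose set of
states is $W$.
\end{lemma}

\begin{proof}
For each pair $\gamma\preceq\delta$ take a distinct action $a_{\gamma,\delta}$,
and let
\[
R_{a_{\gamma,\delta}}=X_\gamma\times X_\delta .
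\]
Let $V(p)=X_p$ for $p\in\Sigma\cap\Prop$. All other actions and propositional
symbols are interpreted as $\emptyset$. We claim that, for all
$\alpha,\beta\in\Sigma$,
\begin{equation}\label{eq:key}
\alpha\preceq\beta
\quad\text{iff}\quad
X_\alpha\leads{\pi}X_\beta\ \text{ for some plan }\pi .
\end{equation}

$(\Rightarrow)$ Take $\pi=a_{\alpha,\beta}$. Every state of $X_\alpha$ has a
successor under this action by (C3), and all such successors lie in $X_\beta$.

$(\Leftarrow)$ We use induction on the length of $\pi$, for all $\alpha,\beta$
at once. If $X_\alpha\subseteq X_\beta$, then (C2) applies. Otherwise
$X_\alpha\neq\emptyset$ and $\pi\ne\varepsilon$, say $\pi=a\pi'$.
By~\eqref{eq:split}, every state of $X_\alpha$ has an $a$-successor, and
$R_a(X_\alpha)\leads{\pi'}X_\beta$. As $X_\alpha\neq\emptyset$, it follows that
$a=a_{\gamma,\delta}$ for some $\gamma\preceq\delta$, that
$X_\alpha\subseteq X_\gamma$, and that $R_a(X_\alpha)=X_\delta$. Therefore
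\[
\alpha\preceq\gamma\preceq\delta\preceq\beta,
\]
where the first step is (C2) and the last is the induction hypothesis for
$\pi'$. By (C1), $\alpha\preceq\beta$.

It remains to see that $\ts{\alpha}=X_\alpha$ for all $\alpha\in\Sigma$, by
induction on $\alpha$. For propositional symbols this is the definition of $V$.
The Boolean cases follow from (C0), and the $\kh$ case follows from
\eqref{eq:key} and (C0). In particular, $\ts{\varphi}=X_\varphi\neq\emptyset$.
\end{proof}

\subsection{The satisfiability algorithm}

\begin{theorem}\label{thm:np}
With $\Prop$ and $\Act$ countably infinite, $\SAT(\LKh)$ is $\NP$-complete.
\end{theorem}

\begin{proof}
Given $\varphi$, guess $m\le n^2$, subsets $X_\alpha$ of $W=\{1,\dots,m\}$ for
$\alpha\in\Sigma$, and a relation $\preceq$ on $\Sigma$. This takes $O(n^3)$
bits. Accept iff they form a certificate. The test runs through pairs and
triples of subformulas and compares subsets of $W$, so it takes polynomial time.
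By Lemmas~\ref{lem:small} and~\ref{lem:model}, some guess is accepted iff
$\varphi$ is satisfiable.

For hardness, a $\kh$-free formula has a model iff it is propositionally
satisfiable, and the latter problem is $\NP$-hard \citep{Cook71}.
\end{proof}

The following example shows the role of pairs that do not occur together in a
$\kh$-subformula.

\begin{example}\label{ex:pairs}
Let $\varphi=\kh(p,q)\land\kh(r,t)\land\neg\kh(p,t)$. In any certificate, (C0)
gives $p\preceq q$, $r\preceq t$ and $p\not\preceq t$. Then $q\not\preceq r$ by
(C1), so $X_q\not\subseteq X_r$ by (C2). Thus every model of $\varphi$ has a
state satisfying $q\land\neg r$, although $\kh(q,r)$ does not occur in $\varphi$.
\end{example}

\subsection{Small model property}

Lemmas~\ref{lem:small} and~\ref{lem:model} also sharpen the cubic bound of
\citet{ABCCDF26}.

\begin{corollary}
Every satisfiable formula with $n$ subformulas has a model with at most $n^2$
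states.
\end{corollary}

Repeating the pattern of Example~\ref{ex:pairs} shows that the exponent cannot
be lowered. This is not needed for Theorem~\ref{thm:np}.

\begin{proposition}
For each $k\ge2$ there is a satisfiable formula with $O(k)$ occurrences of
symbols, and hence $O(k)$ subformulas, all of whose models have at least $k^2$
states.
\end{proposition}

\begin{proof}
Write $\mathsf A\alpha$ for $\kh(\neg\alpha,\bot)$, which holds iff $\alpha$ is
true at every state. For $1\le i\le k$, let $\rho_i=p_i\land\neg p_{i-1}$ and
$\kappa_i=q_i\land\neg q_{i-1}$. Consider
\[
\neg\kh(\top,r)\land\bigwedge_{i=1}^{k}
\bigl(\mathsf A(p_{i-1}\to p_i)\land\mathsf A(q_{i-1}\to q_i)
\land\kh(\top,\rho_i)\land\kh(\neg\kappa_i,r)\bigr).
\]
In any model of this formula, the $\mathsf A$-conjuncts make the sets
$\ts{\rho_i}$ pairwise disjoint, and likewise the sets $\ts{\kappa_j}$. If
$\ts{\rho_i}\cap\ts{\kappa_j}$ were empty, then a witness for $\kh(\top,\rho_i)$
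followed by one for $\kh(\neg\kappa_j,r)$ would witness $\kh(\top,r)$. So these
$k^2$ pairwise disjoint intersections are all non-empty.

To satisfy the formula, take $S=\{1,\dots,k\}^2$ and $V(r)=\{(1,1)\}$. For
$0\le i\le k$, let $V(p_i)=\{(x,y)\in S\mid x\le i\}$ and
$V(q_i)=\{(x,y)\in S\mid y\le i\}$. The $\mathsf A$-conjuncts hold, the sets
$\ts{\rho_i}$ are the rows of $S$, and the sets $\ts{\kappa_i}$ are its columns.
Let $R_{a_i}=S\times\ts{\rho_i}$ and $R_{b_i}=\ts{\neg\kappa_i}\times V(r)$, with
all other relations empty. Then $a_i$ witnesses $\kh(\top,\rho_i)$ and $b_i$
witnesses $\kh(\neg\kappa_i,r)$. If $X$ is $S$ or a row, then $X$ meets every
column. So the only actions executable throughout $X$ are the $a_i$, and each of
them maps $X$ onto a row. By induction, whenever $S\subseteq\SE(\pi)$, the set
$R_\pi(S)$ is $S$ or a row. As $k\geq2$, it is not contained in $V(r)$. Hence
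$\neg\kh(\top,r)$ holds.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have derived the $\NP$-completeness of $\SAT(\LKh)$, together with an
asymptotically optimal bound on the number of states, from the fact that
(C1)--(C3) describe exactly what plans can do on a finite family of sets.

\citet{ABCCDF26} suggest that $\NP$ membership might also follow from a class of
small models with tractable model checking. The models built in
Lemma~\ref{lem:model} from small certificates form such a class. Suppose that a
finite model is given by a list of non-empty relations $R_a=D_a\times E_a$. If
$X\not\subseteq Y$, then by~\eqref{eq:split} a plan leads from $X$ to $Y$ iff it
is a sequence $a_1\dots a_m$ of listed actions, $m\geq1$, with
$X\subseteq D_{a_1}$, $E_{a_i}\subseteq D_{a_{i+1}}$ for $i<m$, and
$E_{a_m}\subseteq Y$. Evaluating a $\kh$-subformula is then a graph reachability
problem.

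A natural next step is to look for similar certificates for other plan-based
logics, such as the logic with intermediate constraints of \citet{LiWang17}.

\end{document}
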